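# Strongly concentrated denoiser-loss estimators

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how reliably the loss of a denoiser can be estimated from the noisy sequence alone. For the DUDE with window parameter $k$, we give an explicit estimator whose error exceeds any given constant with probability $e^{-\Omega(n/(k+1))}$, for every clean sequence and every invertible channel. It selects a nearly best $k$, among all $k<n/2$, with failure probability $e^{-\Omega(n/\log n)}$. This attains the goal set by Ordentlich, Viswanathan and Weinberger. We also prove a converse for all estimators and all selection rules. The order $n/\log n$ is optimal on an explicit channel, and optimal within a factor $\log\log n$ on every noisy channel.**

**We then consider denoisers with no structure at all. We show that the losses of exponentially many arbitrary denoisers can be estimated simultaneously, with exponentially small error probability, for every clean sequence and at every noise level outside a bounded number of short intervals that depend on the sequence. When the excluded levels have total length $\delta$, the best exponent is of order $\delta^2$, up to logarithmic factors.**

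## I. Introduction

In discrete denoising, an individual sequence $x^n$ over an alphabet of size $M$ is observed through a known memoryless channel, and is to be reconstructed with small loss. The DUDE [1] does this by counting the symbols that occur in each two-sided context of radius $k$. Its performance depends strongly on $k$, and since $x^n$ is hidden, the losses for different values of $k$ cannot be compared directly. It was proposed in [2] to compare estimates of these losses instead.

Ordentlich, Viswanathan and Weinberger [4] asked whether such estimates can be *strongly concentrated*, meaning that a constant error has exponentially, or at least super-polynomially, small probability. They examined two estimators. The unbiased estimator of [2] concentrates for "non-pathological" clean sequences, but for other sequences it errs with probability $\Omega(n^{-1/2})$, even at $k=0$. A plug-in estimator, implicit in [3], concentrates for all sequences if $kM^{2k}=o(n)$. The two together suffice to select $k$ when all transition probabilities are below $M^{-1/2}$, which excludes every binary symmetric channel (BSC) with crossover probability below $0.29$. An estimator that concentrates for all sequences, all channels and $k=O(\log n)$ was named in [4] as the ultimate goal.

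The subsequent work known to us is mainly about expected loss. Upper and lower bounds on the expected regret relative to sliding window denoisers appear in [5] and [6]. Ordentlich [7] showed that on a BSC the expected loss of the better of two arbitrary denoisers can be matched asymptotically. He estimates the losses of smoothed versions of the denoisers, in mean square. The strong concentration results in [7] require limited lookahead or limited influence of the noisy symbols, and the DUDE has neither property.

In Section III we show that pathological sequences exist for *every* estimator of the DUDE's loss, so that exponential concentration is impossible when $k$ grows with $kM^{2k}=o(n)$. In Section IV we give an estimator that achieves the goal of [4] and nearly meets this converse. It combines the two estimators above, as [4] does, but it does so context by context. In Section V we treat arbitrary denoisers and show that each clean sequence is pathological only near a bounded number of noise levels.

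Several ideas are borrowed. Deriving concentration by conditioning on the bad event is due to Marton [8]. Hiding a set of symbols in order to test on them is familiar from self-supervised denoising [9], and auxiliary noise is used for loss estimation in [7] and [10]. Section III uses standard random coding estimates [11]. The monotone potential in Section V is in the spirit of weak regularity [12] and the pinning lemma [13].

## II. Notation and preliminaries

The alphabet $\mathcal A$ has $M\ge2$ letters, the channel matrix $\Pi$ is invertible, and the loss function $\Lambda$ takes values in $[0,1]$. We write $x,z$ for $x^n,z^n$, and $\mathbb P_x$ for the law of the output $Z$ when the input is $x$. The loss of a denoiser $\hat X:\mathcal A^n\to\mathcal A^n$ is
$$L_{\hat X}(x,z)=\frac1n\sum_{i=1}^n\Lambda(x_i,\hat X(z)[i]).$$
The normalized Hamming distance is $d(\cdot,\cdot)$, and logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on $\Pi$.

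A *rule* is a map $s:\mathcal A\to\mathcal A$. Following [2], [3], let
$$\ell(b,s)=\sum_{a}\Pi^{-1}(b,a)\sum_{b'}\Pi(a,b')\Lambda(a,s(b')),\qquad \xi_i(s)=\Lambda(x_i,s(z_i))-\ell(z_i,s).$$
For a fixed rule $s$, the error $\xi_i(s)$ has mean zero when $z_i$ is drawn from $\Pi(x_i,\cdot)$. Also $|\xi_i(s)|\le B$ for a constant $B$.

Let $0\le k<n/2$ and $\mathcal I=\{k+1,\dots,n-k\}$. The *context* of $i\in\mathcal I$ is $\mathbf c_i=(z_{i-k}^{i-1},z_{i+1}^{i+k})$. Put
$$\mathbf m_i[b]=|\{j\in\mathcal I:\mathbf c_j=\mathbf c_i,\ z_j=b\}|,\qquad N_i=\sum_b\mathbf m_i[b].$$
A *count-based denoiser* assigns a rule $s[\mathbf m]$ to each count vector $\mathbf m$. It outputs $s[\mathbf m_i](z_i)$ at $i\in\mathcal I$, and $z_i$ at the other positions. The DUDE is the case in which $s[\mathbf m]$ minimizes $\sum_b\mathbf m[b]\ell(b,s)$; see [3, Sec. 2]. We denote its loss by $L_k$.

A sliding window denoiser $f$ of order $k$ uses a fixed rule in each context. Since the DUDE minimizes the estimated loss in each context, every such $f$ satisfies
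$$L_k\le L_f+2\Xi_k,\qquad \Xi_k=\frac1n\sum_{\mathbf c}\sum_s\Big|\sum_{i\in\mathcal I:\,\mathbf c_i=\mathbf c}\xi_i(s)\Big|.\tag{1}$$

We will use the Donsker–Varadhan inequality
$$E_QF\le D(Q\|\mathbb P)+\log E_{\mathbb P}e^F\tag{2}$$
and two of its immediate consequences. If $E_{\mathbb P}e^{\lambda F}\le e^{\lambda^2v/2}$ for all real $\lambda$, then
$$|E_QF|\le\sqrt{2vD(Q\|\mathbb P)}.\tag{3}$$
If $\mathbb P(\mathcal E)\le e^{-u}$ with $u>0$, then
$$Q(\mathcal E)\le\frac{D(Q\|\mathbb P)+\log2}{u}.\tag{4}$$

## III. Pathological sequences for every estimator

In this section $\Lambda$ is the Hamming loss. Let $P$ be an input distribution with full support, $q=P\Pi$ the output distribution, and $P(a|b)$ the posterior. Let $\bar\imath>0$ and $V$ be the mean and variance of the information density $\imath(a,b)=\log(\Pi(a,b)/q(b))$ under $P(a)\Pi(a,b)$. Define
$$\gamma_1=1-\sum_bq(b)\max_aP(a|b),\qquad \gamma_2=1-\sum_bq(b)\sum_aP(a|b)^2.$$
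We call $P$ *admissible* if $\gamma_1<\gamma_2$, that is, if some posterior is not uniform on its support. If the channel is noisy, meaning that $\Pi$ is not a permutation matrix, then some column of $\Pi$ has two positive entries, so an admissible $P$ exists. Constants in this section may depend on $P$.

**Theorem 1:** Let $P$ be admissible. There are $\tau_0,c,C,k_0>0$ such that, whenever $k\ge k_0$ and $kM^{2k}\le cn$, the following hold with
$$p_{n,k}=\exp\Big(-C\,\frac nk\log(2+kV)\Big).$$

(a) For every estimator $\bar L:\mathcal A^n\to\mathbb R$, some $x$ satisfies $\mathbb P_x(|L_k-\bar L|\ge\tau_0)\ge p_{n,k}$.

(b) For every denoiser $\hat X$, some $x$ satisfies $\mathbb P_x(L_{\hat X}\ge\min\{L_0,L_k\}+\tau_0)\ge p_{n,k}$.

We will construct one noisy sequence with two explanations. In the first, the clean sequence consists of codewords that the DUDE learns to decode. In the second, it is nearly memoryless. For a random pair $(X,Z)$, let $\mathcal D(X,Z)$ be the average over $X$ of the divergence of the conditional law of $Z$ from $\mathbb P_X$.

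**Lemma 2:** For every $\eta>0$ there are $k_0,c_\eta,C_\eta>0$ with the following property. If $k\ge k_0$ and $kM^{2k}\le c_\eta n$, there are random sequences $X,X',Z$ such that
$$\max\{\mathcal D(X,Z),\mathcal D(X',Z)\}\le C_\eta\frac nk\log(2+kV),\tag{5}$$
$$EL_k(X,Z)\le\eta,\qquad EL_0(X',Z)\le\gamma_1+\eta,\qquad Ed(X,X')\ge\gamma_2-\eta.\tag{6}$$

*Proof:* Fix $\theta\in(0,1)$. Assume that $k$ is large in terms of $\theta$ and that $kM^{2k}\le\theta^2n$. The constants $c,C$ below do not depend on $\theta$.

*Step 1: a random frame.* Let $h=\lceil\sqrt k\rceil$, $m=k-h$, and $J=\lceil e^{m\bar\imath-\theta^{-2}}\rceil$. Draw a marker $U$ of length $h$ and $J$ codewords of length $m$, with all letters independent of law $P$. A *frame* consists of $U$, a uniformly chosen codeword, and $U$ again, together with their channel outputs. The middle $m$ positions are the *data*. Put
$$Y=\sum_{\text{data}}\imath(x_i,z_i)-m\bar\imath,\qquad\psi=e^{-\theta|Y|},\qquad\kappa=E\psi,\qquad\lambda=(1+mV)^{-1/2}.$$
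Every unit interval contains $Y$ with probability at most $C\lambda$, and some fixed bounded interval contains it with probability at least $c\lambda$. This follows from the Berry–Esseen theorem if $V>0$, and is trivial if $V=0$. Hence
$$\kappa\ge c\lambda,\qquad Ee^{-\theta|Y|/2}\le C\kappa/\theta.\tag{7}$$

An output string $y$ of length $h$ *passes* if $\prod_{u=1}^he^{\imath(U_u,y_u)}\ge e^{h\bar\imath/2}$. A frame is *bad* if any of the following occurs:

1. The output of its first marker does not pass.
2. An output substring aligned with neither marker passes.
3. The joint type of the data is at $\ell_1$ distance more than $\theta$ from $P(a)\Pi(a,b)$.
4. The chosen codeword is not the unique maximum likelihood codeword.

Events 1 and 3 have probability exponentially small in $\sqrt k$, by Hoeffding's inequality. For event 2, a misaligned substring meets at most one copy of the marker, at a nonzero shift. Its product has mean one. Indeed, $\sum_aP(a)e^{\imath(a,b)}=1$ for every $b$, so the factors can be removed by averaging over the letters $U_u$ one at a time. The order is increasing if the substring meets the first marker, and decreasing otherwise. Event 2 therefore has probability at most $ke^{-h\bar\imath/2}$. Altogether, events 1–3 have probability at most $\theta\kappa$.

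Given the data, Markov's inequality and a union bound show that event 4 has probability at most
$$\min\{1,e^{-Y-\theta^{-2}}\}\le e^{-\theta Y/2-1/(2\theta)}.$$
By (7), we obtain
$$E[\psi\mathbf 1_{\rm bad}]\le\theta\kappa+C\kappa\theta^{-1}e^{-1/(2\theta)}\le C\theta\kappa.\tag{8}$$

Let $G$ be the likelihood of the data output, averaged over the $J$ codewords and divided by its probability under $q^m$. Given the data, $G$ has mean at most $e^{Y+\theta^{-2}}+1$. Jensen's inequality and (7) give
$$E[\psi\log(1+G)]\le E[\psi(\log3+|Y|+\theta^{-2})]\le C\kappa\theta^{-2}.\tag{9}$$

*Step 2: fixing the code.* Let $\Gamma=c(\theta^{-1}\mathbf 1_{\rm bad}+\theta^2\log(1+G))$. For small $c$, (8) and (9) give $E[\psi(1-\Gamma)]\ge\kappa/2$. Fix a marker and a codebook for which this inequality holds conditionally. The conditional mean $\kappa_*$ of $\psi$ is then at least $\kappa/2$. Let $Q_*$ be the conditional law of the frame, reweighted by $\psi/\kappa_*$. Then $E_{Q_*}\Gamma\le1$, so
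$$Q_*(\text{bad})\le C\theta,\qquad E_{Q_*}\log(1+G)\le C\theta^{-2}.\tag{10}$$
The reweighting does not affect the noise on the markers.

*Step 3: the sequences.* Form $(X,Z)$ from $\lfloor n/k\rfloor$ independent blocks. Each consists of the marker with ordinary channel noise, followed by data drawn from $Q_*$. Fill the remaining positions with a fixed input letter and ordinary noise. At each data position draw $X'_i$ independently from $P(\cdot|Z_i)$, and elsewhere put $X'_i=X_i$.

By the chain rule, $\mathcal D$ is at most the divergence of the joint law from the law of any random input followed by the channel. For $(X,Z)$, compare with uniformly chosen codewords. The divergence per block is at most $\log(1/\kappa_*)$, since $\psi\le1$. For $(X',Z)$, compare with data inputs of law $P^m$. The divergence per block then equals that of the data output from $q^m$, and the corresponding density is at most $G/\kappa_*$. Thus (7) and (10) imply (5).

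*Step 4: the losses.* At most $2\theta n$ positions are not data. By (10) and the construction of $X'$, the joint types of $(X,Z)$ and of $(X',Z)$ are both within expected $\ell_1$ distance $C\theta$ of $P(a)\Pi(a,b)$. The first fact gives $Ed(X,X')\ge\gamma_2-C\theta$. The second, with (1) for order zero and the maximum a posteriori rule, gives $EL_0(X',Z)\le\gamma_1+C\theta$.

Now define a sliding window denoiser $f$ of order $k$. At position $i$ it tests the substrings of length $h$ starting at $i-k+1,\dots,i$. If exactly one passes, it takes that as the start of the block, decodes the block by maximum likelihood, and outputs the letter at position $i$. Otherwise it outputs $z_i$. Away from the ends of the sequence, $f$ is correct on a block unless the frame of that block or of the preceding one is bad. Hence $EL_f(X,Z)\le C\theta$.

It remains to bound $\Xi_k$ for $(X,Z)$. Changing one output symbol, within the support of its row of $\Pi$, changes $Y$ by at most $C$. Given $X$ and all other outputs, the law of $Z_i$ is therefore within $C\theta$ of $\Pi(X_i,\cdot)$. So, for fixed $\mathbf c$ and $s$, the variables $\zeta_i=\mathbf 1\{\mathbf c_i=\mathbf c\}\xi_i(s)$ satisfy $|E\zeta_i|\le C\theta\Pr(\mathbf c_i=\mathbf c)$. They are independent at distances above $3k$. With $n_{\mathbf c}=\sum_i\Pr(\mathbf c_i=\mathbf c)$, bounding the mean and variance gives
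$$E\Big|\sum_i\zeta_i\Big|\le C\theta n_{\mathbf c}+C\sqrt{kn_{\mathbf c}}.$$
By the Cauchy–Schwarz inequality, $E\Xi_k\le C\theta+C\sqrt{kM^{2k}/n}\le C\theta$. Then (1) gives $EL_k(X,Z)\le C\theta$. Choosing $\theta$ small in terms of $\eta$ proves (6). ∎

*Proof of Theorem 1:* Apply Lemma 2 with $\eta=\tau_0=(\gamma_2-\gamma_1)/10$, and let $D_0$ be the right side of (5). Choose $C$ so that $p_{n,k}\le e^{-(D_0+\log2)/\eta}$. By (4), an event with probability below $p_{n,k}$ under every $\mathbb P_x$ has probability at most $\eta$ for each of $(X,Z)$ and $(X',Z)$.

If (a) fails, the error events for the two pairs have total probability at most $2\eta$. Even a total of $4\eta$ would give $EL_k(X',Z)\le EL_k(X,Z)+6\eta$, and hence, by the triangle inequality,
$$\gamma_2-\eta\le Ed(X,X')\le EL_k(X,Z)+EL_k(X',Z)\le8\eta.\tag{11}$$
This contradicts $\gamma_2\ge10\eta$.

If (b) fails, then $EL_{\hat X}(X,Z)\le3\eta$ and $EL_{\hat X}(X',Z)\le\gamma_1+3\eta$. The triangle inequality gives $\gamma_2-\eta\le\gamma_1+6\eta$, again a contradiction. ∎

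The case $V=0$ does occur. Take
$$\Pi=\frac13\begin{pmatrix}2&1&0&0\\2&0&1&0\\2&0&0&1\\0&1&1&1\end{pmatrix},\qquad P=\tfrac15(1,1,1,2).\tag{12}$$
This matrix is invertible, $q=\frac15(2,1,1,1)$, and $\Pi(a,b)/q(b)=5/3$ whenever $\Pi(a,b)>0$. The second output has posterior $(\frac13,0,0,\frac23)$, so $P$ is admissible. On this channel $p_{n,k}=e^{-\Theta(n/k)}$.

## IV. A hybrid loss estimator for the DUDE

We return to a general loss function and fix a count-based denoiser $\hat X$ of order $k$. Let $z^{i\to b}$ be $z$ with its $i$th symbol replaced by $b$, and define the rule $\sigma_i(b)=\hat X(z^{i\to b})[i]$. At position $i$, the unbiased estimator uses $\ell(z_i,\sigma_i)$ and the plug-in estimator uses $\ell(z_i,s[\mathbf m_i])$. We use the first in rare contexts and the second in frequent ones.

For an integer $T\ge1$, let $w(N)=\min\{1,(N-T)^+/T\}$. Put $w_i=w(N_i)$ for $i\in\mathcal I$, and $w_i=0$ otherwise. Define
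$$\check L(z)=\frac1n\sum_{i=1}^n(1-w_i)\ell(z_i,\sigma_i)+\frac1n\sum_{i\in\mathcal I}w_i\,\ell(z_i,s[\mathbf m_i]).\tag{13}$$
For the DUDE this is computable in polynomial time.

**Theorem 3:** For every invertible $\Pi$ there is a constant $C$ such that, for all $n\ge3$, $k<n/2$, $T\ge1$, all count-based denoisers of order $k$, and all $x$,
$$\mathbb P_x\Big(|L_{\hat X}-\check L|>\frac C{\sqrt T}\Big)\le4\exp\Big(-\frac{n}{T^3\min\{k+1,\sqrt T\log n\}}\Big).$$

The main step is to show that $\check L$ has small bias under *every* law $Q$ of $Z$ such that
$$D(Q\|\mathbb P_x)\le\frac n{(k+1)T^3}.\tag{14}$$
Fix $x$ and such a $Q$ for the next three lemmas. The first says that a sparse random set of symbols still behaves as ordinary channel noise.

**Lemma 4:** Let $0<\eta\le1$. Let $H$ contain each position independently with probability $\epsilon=\eta/(k+1)$, independently of $Z\sim Q$. For each $H$ and $i\in H$, let $\phi_i$ be a function of $z_i$ and the symbols outside $H$. Suppose that $|\phi_i|\le K$, and that $\phi_i$ has mean zero when $z_i$ is drawn from $\Pi(x_i,\cdot)$ with the other arguments fixed. Then
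$$\Big|\frac1n\sum_{i=1}^nE[\phi_i\mid i\in H]\Big|\le K\sqrt{\frac2{\eta T^3}}.$$

*Proof:* Fix $H$. Under $\mathbb P_x$, the $\phi_i$ with $i\in H$ are independent and centered, given the symbols outside $H$. By Hoeffding's lemma, (3) applies to their sum with $v=K^2|H|$. Averaging over $H$ gives
$$\Big|E\sum_{i\in H}\phi_i\Big|\le K\sqrt{2\epsilon nD(Q\|\mathbb P_x)}.$$
Divide by $\epsilon n$ and use (14). ∎

Let $\mathcal R$ be the set of positions $i$ for which $\Pi(x_i,\cdot)$ is not a point mass. For $i\notin\mathcal R$, each $\xi_i(s)$ is constant with mean zero, so it vanishes almost surely under both $\mathbb P_x$ and $Q$. We may thus assume that $\Pi$ has rows that are not point masses. Let $p<1$ be the largest entry in these rows.

The next lemma controls overlapping occurrences of a context. Define
$$o_i=|\{j\in\mathcal I:0<|j-i|\le k,\ \mathbf c_j=\mathbf c_i\}|,\qquad \bar o=\frac1n\sum_{i\in\mathcal I\cap\mathcal R}\min\{1,o_i/T\}.$$

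**Lemma 5:** $E_Q\bar o\le C/T$.

*Proof:* Let $r_i=|\mathcal R\cap[i-k,i+k]|$. If $j<i$, the equality $\mathbf c_j=\mathbf c_i$ forces each symbol of $\mathbf c_i$ to equal a specified earlier symbol. Revealing $Z$ from left to right shows that this has $\mathbb P_x$-probability at most $p^{r_i-1}$. The case $j>i$ is symmetric.

Split the positions into at most $2n/(k+1)$ intervals of at most $k+1$ positions each. An interval containing $r$ elements of $\mathcal R$ contributes at most $2krp^{r-1}\le Ck$ to the mean of $\sum_{i\in\mathcal I\cap\mathcal R}o_i$. Hence $E_{\mathbb P_x}\bar o\le C/T$.

Since $o_i$ depends only on the symbols within distance $2k$ of $i$, the terms of $\bar o$ in each residue class modulo $4k+1$ are independent under $\mathbb P_x$. By Hölder's inequality and Hoeffding's lemma, (3) applies to $\bar o-E_{\mathbb P_x}\bar o$ with $v=(k+1)/n$. The resulting correction is at most $\sqrt2\,T^{-3/2}$. ∎

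**Lemma 6:** $|E_Q(L_{\hat X}-\check L)|\le C/\sqrt T$.

*Proof:* Both $\sigma_i$ and $s[\mathbf m_i]$ send $z_i$ to the actual reconstruction. Therefore $L_{\hat X}-\check L=A_1+A_2$, where
$$A_1=\frac1n\sum_i(1-w_i)\xi_i(\sigma_i),\qquad A_2=\frac1n\sum_{i\in\mathcal I}w_i\,\xi_i(s[\mathbf m_i]).$$

For $i\in\mathcal I$, let $F_i=\{j\in\mathcal I:|j-i|>k,\ \mathbf c_j=\mathbf c_i\}$, so that $N_i=1+o_i+|F_i|$. Let $F_i^H$ consist of those $j\in F_i$ whose window $[j-k,j+k]$ avoids $H$. Note that no window centered in $F_i$ contains $i$. Let $\chi_i$ be the indicator that $H\cap[i-2k,i+2k]=\{i\}$. When $\chi_i=1$, the symbols outside $H$ determine $\mathbf c_i$, the set $F_i^H$, and the symbols at its positions.

*Rare contexts.* The count vector used at position $i$ on input $z^{i\to b}$ is a sum of two vectors. One comes from positions within distance $k$ of $i$, and is determined by $b$ and the $z_u$ with $0<|u-i|\le2k$. The other comes from $F_i$. Let $\sigma_i^H$ be the rule obtained in place of $\sigma_i$ when the second vector is computed from $F_i^H$. Lemma 4 applies to
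$$\phi_i=\chi_i\,(1-w(|F_i^H|))\,\xi_i(\sigma_i^H),\qquad i\in\mathcal I,$$
and to $\phi_i=\xi_i(\sigma_i)$ for $i\notin\mathcal I$, where $\sigma_i$ is the identity.

Fix $z$ and $i\in\mathcal I$, and condition on $i\in H$. With probability at least $1-8T\eta$, we have $\chi_i=1$ and the first $\min\{|F_i|,2T\}$ elements of $F_i$ belong to $F_i^H$. In that case either $F_i^H=F_i$, or $w(|F_i^H|)=w(|F_i|)=1$. Either way, $\phi_i=(1-w(|F_i|))\xi_i(\sigma_i)$. Moreover,
$$|w(|F_i|)-w_i|\le1/T+\min\{1,o_i/T\}.$$
Only positions in $\mathcal R$ contribute. Lemma 4 with $\eta=T^{-2}$ and Lemma 5 give
$$|E_QA_1|\le C\big((\eta T^3)^{-1/2}+T\eta+T^{-1}+E_Q\bar o\big)\le C/\sqrt T.$$

*Frequent contexts.* Fix a rule $s$. Let $\mu_i(s)$ be the average of $\xi_j(s)$ over the $N_i$ positions with context $\mathbf c_i$. Grouping positions by context gives
$$S_s:=\frac1n\sum_{i\in\mathcal I}w_i\,\mu_i(s)^2=\frac1n\sum_{i\in\mathcal I}w_i\,\mu_i(s)\,\xi_i(s).$$
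Let $\mu_i^H(s)$ be the average of $\xi_j(s)$ over $F_i^H$, or zero if this set is empty. Lemma 4 applies to
$$\phi_i=\chi_i\,w(|F_i^H|)\,\mu_i^H(s)\,\xi_i(s),\qquad i\in\mathcal I,$$
with $\phi_i=0$ elsewhere.

We claim that deleting $r$ entries from a list of $N$ numbers in $[-B,B]$ changes the product of $w(\text{length})$ and the average by at most $6Br/\max\{N,T\}$. If $N\le T$, both products vanish. Otherwise the average changes by at most $2Br/N$, and $w(N)-w(N-r)\le4r/N$. For $N\le4T$, the last bound holds because $w$ is $1/T$-Lipschitz. For $N>4T$, it holds because the difference vanishes unless $r>N/2$. This proves the claim.

Here $r=1+o_i+|F_i\setminus F_i^H|$, and the last term has mean at most $2\eta N_i$ given $z$ and $i\in H$. The change is also at most $2B$, and $\chi_i=0$ with conditional probability at most $4\eta$. Consequently
$$E\big[\,|\phi_i-w_i\mu_i(s)\xi_i(s)|\ \big|\ z,\ i\in H\big]\le C\big(T^{-1}+\min\{1,o_i/T\}+\eta\big),$$
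and the left side is zero for $i\notin\mathcal R$. Lemma 4 with $\eta=1/T$ and Lemma 5 give $E_QS_s\le C/T$.

Finally, $w_i$ and $s[\mathbf m_i]$ are constant within a context, so
$$|A_2|\le\sum_s\frac1n\sum_{i\in\mathcal I}w_i|\mu_i(s)|\le\sum_s\sqrt{S_s}.$$
Jensen's inequality gives $E_Q|A_2|\le C/\sqrt T$. ∎

*Proof of Theorem 3:* Let $\mathcal E$ be the event that $L_{\hat X}-\check L$ exceeds the bound in Lemma 6. If $\mathbb P_x(\mathcal E)\ge\exp(-n/((k+1)T^3))$, then $Q=\mathbb P_x(\cdot\mid\mathcal E)$ satisfies (14) and contradicts that lemma. The other tail is treated in the same way. This proves the theorem when $k+1\le\sqrt T\log n$.

Suppose now that $k+1>\sqrt T\log n$. Call $i\in\mathcal I$ *repeated* if, for some $j\in\mathcal I\setminus\{i\}$,
$$z_u=z_{u+j-i}\quad\text{for all }u\in[i-k,i+k]\setminus\{i,2i-j\}.\tag{15}$$
If $i$ is not repeated, its context occurs only once in $z^{i\to b}$, for every $b$. Then $w_i=0$, and $\sigma_i$ is the fixed rule $s^*(b)=s[\mathbf e_b](b)$, where $\mathbf e_b$ is the $b$th unit vector. Let $s_i=s^*$ on $\mathcal I$, and let $s_i$ be the identity elsewhere. Then
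$$|L_{\hat X}-\check L|\le\Big|\frac1n\sum_i\xi_i(s_i)\Big|+\frac{2B}n\,|\{i\in\mathcal R:i\text{ is repeated}\}|.$$
By Hoeffding's inequality, the first term exceeds $B\sqrt{2/T}$ with probability at most $2e^{-n/T}$.

For the second term, use the partition into $g\le2n/(k+1)$ intervals from Lemma 5. Suppose that at least $a$ positions of $\mathcal R$ are repeated with $j<i$. In each interval containing one of them, record one such pair $(i,j)$. There are at most $n^{2g}$ possible records. By (15), the record specifies at least $a-2g$ positions of $\mathcal R$ at which $Z$ must equal a given earlier symbol. The event therefore has probability at most $n^{2g}p^{a-2g}$.

Since $g\le2n/(\sqrt T\log n)$, this is at most $e^{-n/T}$ for $a=Cn/\sqrt T$ with $C$ large. The case $j>i$ is symmetric. The total failure probability is at most $4e^{-n/T}$, which completes the proof. ∎

A union bound over $k$ now solves the selection problem.

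**Corollary 7:** Let $\hat k$ minimize the estimate (13) of the DUDE's loss over all $k<n/2$. For every $x$,
$$\mathbb P_x\Big(L_{\hat k}>\min_{k<n/2}L_k+\frac{2C}{\sqrt T}\Big)\le4n\exp\Big(-\frac n{T^{7/2}\log n}\Big).$$

For a given accuracy, a fixed $T$ gives failure probability $e^{-\Omega(n/\log n)}$. The single choice $T=\lceil\log n\rceil$ gives super-polynomial decay at every fixed accuracy.

To compare with the converse, take the Hamming loss, an accuracy below $\tau_0$, and $k=\lfloor\log n/(4\log M)\rfloor$ in Theorem 1(b). On every noisy channel, every denoiser fails to match the best DUDE with worst-case probability at least $e^{-O(n\log\log n/\log n)}$. On the channel (12), the optimal worst-case failure probability is $e^{-\Theta(n/\log n)}$.

## V. Non-pathological noise levels for arbitrary denoisers

We now drop all assumptions on the denoisers and consider a family of channels of increasing noise. Let $\Pi_t$ be the channel $\Pi$ followed by replacement of the output, with probability $1-e^{-t}$, by a uniformly drawn letter. For example, when $\Pi$ is the $2\times2$ identity, $\Pi_t$ is the BSC with crossover probability $(1-e^{-t})/2$. Write $\mathbb P_{x,t}$ for the output law.

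Fix $0<t_0<t_1$. In this section constants may depend on $\Pi$, $t_0$ and $t_1$. On $[t_0,t_1+1]$, the entries of $\Pi_t$ are bounded away from zero and those of $\Pi_t^{-1}$ are bounded.

**Theorem 8:** Let $\tau,\Delta\in(0,\frac12)$, and let $\hat X_1,\dots,\hat X_N$ be arbitrary denoisers with $\log(nN)\le c\tau^6\Delta n$. There are estimators $\bar L_{t,j}:\mathcal A^n\to\mathbb R$ with the following property. For every $x$ there is a union $\mathcal P(x)$ of at most $C\tau^{-2}$ intervals of length $\Delta$ such that, for all $t\in[t_0,t_1]\setminus\mathcal P(x)$,
$$\mathbb P_{x,t}\Big(\max_{j\le N}|L_{\hat X_j}-\bar L_{t,j}|>\tau\Big)\le\frac C{\tau^2}\exp\Big(-\frac{c\,\tau^{16}\Delta^2n}{\log^2(1/(\tau\Delta))}\Big).$$

In particular, at these noise levels the denoiser with the smallest estimate is within $2\tau$ of the best of the $N$, except with exponentially small probability.

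The estimator will fit a surrogate for the clean sequence and evaluate each denoiser against it. On arrays indexed by $i\le n$ and $a\in\mathcal A$, use the inner product $\langle u,v\rangle=\frac1n\sum_{i,a}u_i(a)v_i(a)$. Put
$$\mathbf x_i(a)=\mathbf 1\{x_i=a\},\qquad g_j(z)_i(a)=\Lambda(a,\hat X_j(z)[i]).$$
Then $\|\mathbf x\|=1$, $\|g_j(z)\|\le\sqrt M$, and $L_{\hat X_j}(x,z)=\langle\mathbf x,g_j(z)\rangle$.

For an array $y$ and a nonempty set $\mathcal G$ of arrays of the form $g_j(z)$, let $v(\mathcal G,y)$ be the minimizer of
$$\Phi_{\mathcal G,y}(v)=\|v\|^2+\tau^{-1}\max_{g\in\mathcal G}|\langle v-y,g\rangle|.$$
Let $W(\mathcal G)=\min_v\Phi_{\mathcal G,\mathbf x}(v)$. This quantity is nondecreasing in $\mathcal G$, and taking $v=\mathbf x$ shows that it lies in $[0,1]$.

**Lemma 9:** Suppose that $\mathcal G\subseteq\mathcal G'$ and that $|\langle y-\mathbf x,g\rangle|\le\tau^3$ for all $g\in\mathcal G$. Then, for all $g\in\mathcal G'$,
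$$|\langle v(\mathcal G,y)-\mathbf x,g\rangle|\le(1+\sqrt{2M})\tau+\sqrt{M(W(\mathcal G')-W(\mathcal G))}.$$

*Proof:* By strong convexity, $\Phi_{\mathcal G,\mathbf x}(v)\ge W(\mathcal G)+\|v-v(\mathcal G,\mathbf x)\|^2$ for all $v$. The functions $\Phi_{\mathcal G,y}$ and $\Phi_{\mathcal G,\mathbf x}$ differ by at most $\tau^2$ everywhere, and $\Phi_{\mathcal G,\mathbf x}\le\Phi_{\mathcal G',\mathbf x}$. Hence
$$\|v(\mathcal G,y)-v(\mathcal G,\mathbf x)\|^2\le2\tau^2,\qquad\|v(\mathcal G',\mathbf x)-v(\mathcal G,\mathbf x)\|^2\le W(\mathcal G')-W(\mathcal G).$$
Also $|\langle v(\mathcal G',\mathbf x)-\mathbf x,g\rangle|\le\tau W(\mathcal G')\le\tau$ for $g\in\mathcal G'$. The triangle and Cauchy–Schwarz inequalities finish the proof. ∎

We will use the blowing-up inequality in the form of [14, Prop. 2.1.1]. In a product of $n$ probability spaces, let $\mathcal E$ have probability at least $\frac12$. Then, with probability at least $1-2e^{-\rho^2n}$, a random point differs from some point of $\mathcal E$ in at most $\rho n$ coordinates.

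*Proof of Theorem 8:* It suffices to obtain accuracy $C\tau$, since $\tau$ can then be rescaled. It also suffices to construct randomized estimators. Indeed, replace each estimate by its median given the observation. Whenever some median is in error, the corresponding randomized estimate is in error with conditional probability at least $\frac12$. So the failure probability at most doubles.

*Step 1: the estimator.* Start from $Z(0)\sim\mathbb P_x$. Independently for each coordinate, replace its symbol by a uniform letter at the times of a Poisson process of rate one. The resulting Markov process has $Z(t)\sim\mathbb P_{x,t}$. An estimator that observes $Z(t)$ can simulate the process after time $t$.

Let $K=\lceil\tau^{-2}\rceil$ and $\rho=c_0\tau^8\Delta/\log(1/(\tau\Delta))$, where $c_0$ is a small constant. For integers $r\ge0$, define
$$\mathcal G(t,r)=\{g_j(z):j\le N,\ d(z,Z(u))\le r\rho\text{ for some }u\in[t,t_1+1]\}.$$
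Let $H$ be the set of coordinates replaced during $(t,t+\Delta]$, let $\alpha=1-e^{-\Delta}$, and put
$$y_i(a)=\mathbf 1\{i\in H\}\,\frac M\alpha\,\Pi_{t+\Delta}(a,Z_i(t+\Delta))\,\Pi_t^{-1}(Z_i(t),a).$$
The estimates, which do not involve $x$, are
$$\bar L_{t,j}=\frac1K\sum_{r=1}^K\big\langle v(\mathcal G(t+\Delta,r),y),\ g_j(Z(t))\big\rangle.$$

*Step 2: accuracy of $y$.* Condition on the path from time $t+\Delta$ onward. This fixes $\mathcal G(t+\Delta,K)$, and the $y_i$ remain independent. If $Z_i(t+\Delta)=b'$, the conditional probability that $i\in H$ and $Z_i(t)=b$ is
$$\frac{\alpha\,\Pi_t(x_i,b)}{M\,\Pi_{t+\Delta}(x_i,b')}.$$
It follows that $y_i(a)$ has conditional mean $\mathbf x_i(a)$. Its absolute value and its conditional variance are at most $C/\Delta$. By Bernstein's inequality, each $g\in\mathcal G(t+\Delta,K)$ satisfies $|\langle y-\mathbf x,g\rangle|\le\tau^3$, except with conditional probability $2e^{-c_1\tau^6\Delta n}$ for a constant $c_1>0$.

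The path visits at most $Cn$ sequences in expectation. The usual bound on the size of a Hamming ball gives
$$E|\mathcal G(t+\Delta,K)|\le CnN\exp\Big(nK\rho\log\frac{eM}{K\rho}\Big)\le Ce^{c_1\tau^6\Delta n/2},$$
provided that $c_0$ and the constant in the hypothesis on $N$ are small enough. Thus, except with probability $Ce^{-c_1\tau^6\Delta n/2}$, Lemma 9 applies to $\mathcal G(t+\Delta,r)\subseteq\mathcal G(t,r)$ for all $r\le K$. The larger set contains every $g_j(Z(t))$. Writing $W(t,r)=W(\mathcal G(t,r))$ and using Jensen's inequality, we get
$$\max_j|L_{\hat X_j}-\bar L_{t,j}|\le C\tau+\Big(\frac MK\sum_{r=1}^K\big[W(t,r)-W(t+\Delta,r)\big]\Big)^{1/2}.\tag{16}$$

*Step 3: the pathological levels.* Let $\mu(t,r)\in[0,1]$ be the smallest median of $W(t,r)$. It is nonincreasing in $t$, and so is $\bar\mu(t)=\frac1K\sum_{r=1}^K\mu(t,r)$.

The paths of the $n$ coordinates are independent. If two realizations differ in the paths of at most $\rho n$ coordinates, then $\mathcal G(t,r)$ for either one is contained in $\mathcal G(t,r+1)$ for the other. Apply the blowing-up inequality to the events
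$$\{W(t,r+1)\le\mu(t,r+1)\}\quad\text{and}\quad\{W(t+\Delta,r-1)\ge\mu(t+\Delta,r-1)\}.$$
Except with probability $4Ke^{-\rho^2n}$, we obtain, for all $1\le r\le K$,
$$W(t,r)-W(t+\Delta,r)\le\mu(t,r+1)-\mu(t+\Delta,r-1).$$
The average of the right side over $r$ is at most $\bar\mu(t)-\bar\mu(t+\Delta)+2/K$. So the right side of (16) is at most $C\tau$, unless
$$\bar\mu(t)-\bar\mu(t+\Delta)>\tau^2.\tag{17}$$

Condition (17) is deterministic once $x$ is fixed. Since $\bar\mu$ is monotone with values in $[0,1]$, a set of levels that satisfy (17) and are pairwise at least $\Delta$ apart has at most $\tau^{-2}$ elements. Taking a maximal such set shows that all levels satisfying (17) are covered by at most $2\tau^{-2}$ intervals of length $\Delta$. Let $\mathcal P(x)$ be their union. Adding the failure probabilities of Steps 2 and 3 completes the proof. ∎

For fixed $\tau$, Theorem 8 gives an exponent of order $\delta^2/\log^2(1/\delta)$ when noise levels of total length $\delta$ are excluded. The next theorem shows that some levels must be excluded, and that the power $2$ is correct.

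**Theorem 10:** Let $\Lambda$ be the Hamming loss. There are $\tau_0,\delta_0,C>0$ such that, for each $\delta\in(0,\delta_0)$ and all large $n$, some denoiser $\hat X$ has the following property. Suppose that estimators $\bar L_t$ satisfy
$$\mathbb P_{x,t}(|L_{\hat X}-\bar L_t|\ge\tau_0)\le e^{-\beta n}$$
for every $x$ and every $t\in[t_0,t_1]$ outside a set $\mathcal P(x)$ of measure at most $\delta$. Then $\beta\le C\delta^2$.

*Proof:* Apply Lemma 2 to the noisy channel $\Pi_{t_0}$ and an admissible $P$, with $\eta=\tau_0=(\gamma_2-\gamma_1)/10$. Fix $k\ge k_0$ so large that the right side of (5) is at most $\delta^2n$. Let $\hat X$ be the DUDE of order $k$ for $\Pi_{t_0}$, and let $\delta_0=\eta(t_1-t_0)$. By averaging, some $t\in[t_0,t_0+\delta/\eta]$ satisfies
$$\Pr(t\in\mathcal P(X))+\Pr(t\in\mathcal P(X'))\le2\eta.$$

The $\chi^2$ divergence between corresponding rows of $\Pi_{t_0}$ and $\Pi_t$ is at most $C(t-t_0)^2$. Using (2) with $F=\log(\mathbb P_{x,t_0}/\mathbb P_{x,t})$, we get, for every $Q$,
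$$D(Q\|\mathbb P_{x,t})\le2D(Q\|\mathbb P_{x,t_0})+Cn(t-t_0)^2.$$
So both pairs have $\mathcal D\le C'\delta^2n$ with respect to the channel $\Pi_t$, for a constant $C'$.

Suppose that $\beta n\ge(C'\delta^2n+\log2)/\eta$. Apply (4) to the inputs for which $t$ is not excluded. The two error events then have total probability at most $4\eta$, which leads to the contradiction (11). Hence $\beta\le C\delta^2$ for large $n$. ∎

**What remains open.** On channels such as the BSC, where $V>0$, Theorems 1 and 3 differ by a factor $\log k$ in the exponent. We have not closed this gap, nor optimized the powers of $T$ and $\tau$. Unlike (13), the estimator of Section V searches Hamming balls and takes exponential time. We do not know whether its guarantee can be obtained with polynomially many calls to each denoiser.

## References

[1] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. J. Weinberger, "Universal discrete denoising: Known channel," *IEEE Trans. Inf. Theory*, 51(1):5–28, 2005.

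[2] E. Ordentlich, M. J. Weinberger, and T. Weissman, "Multi-directional context sets with applications to universal denoising and compression," in *Proc. IEEE ISIT*, pp. 1270–1274, 2005.

[3] T. Moon and T. Weissman, "Discrete denoising with shifts," arXiv:0708.2566.

[4] E. Ordentlich, K. Viswanathan, and M. J. Weinberger, "Denoiser-loss estimators and twice-universal denoising," HP Laboratories report HPL-2009-343, 2009.

[5] E. Ordentlich, K. Viswanathan, and M. J. Weinberger, "Twice-universal denoising," *IEEE Trans. Inf. Theory*, 59(1), 2013.

[6] K. Viswanathan and E. Ordentlich, "Lower limits of discrete universal denoising," *IEEE Trans. Inf. Theory*, 55(3), 2009.

[7] E. Ordentlich, "Denoising as well as the best of any two denoisers," arXiv:2007.05905; abbreviated version in *Proc. IEEE ISIT*, 2013.

[8] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, 32(3):445–446, 1986.

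[9] J. Batson and L. Royer, "Noise2Self: Blind denoising by self-supervision," in *Proc. ICML*, 2019.

[10] N. L. Oliveira, J. Lei, and R. J. Tibshirani, "Unbiased risk estimation in the normal means problem via coupled bootstrap techniques," arXiv:2111.09447.

[11] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, 56(5):2307–2359, 2010.

[12] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, 19(2):175–220, 1999.

[13] A. Montanari, "Estimating random variables from random sparse observations," *European Trans. Telecommunications*, 19(4):385–403, 2008.

[14] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, 81:73–205, 1995.
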